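# The Cost of Staying Silent in Decentralized Fictitious Play with Voluntary Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider agents that run fictitious play with inertia and fading memory constant $\rho$ over lossy links, and that use a novelty test and a discrepancy test to decide when to transmit. We ask whether skipping messages can increase the number of messages needed. It can when the discrepancy test alone decides near a mixed equilibrium. In the two-agent, three-action pure coordination game, every sufficiently small discrepancy threshold $\eta$ admits an open set of initial states from which, with high probability as $\rho\to0$, the agents exchange $e^{\Omega(1/\rho)}$ messages without coordinating once. In a five-action game the count is $e^{\Omega(\eta/\rho)}$ whenever $\rho\le c\eta^2$. This exponent has the right order. In every regular potential game, if $\rho$ and $\eta$ are small and a discrepancy of $\eta$ always triggers an attempt, the expected convergence time is at most $(C/\rho)e^{C\eta/\rho}$. If a novelty of $\eta$ also triggers an attempt and $\rho\le\eta$, the expected total number of attempts is $O(\rho^{-1}\log(1/\eta))$.**

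## I. Introduction

Teams of robots, radios and sensors have to settle on compatible actions using links that are costly and unreliable. A common way to economize is to skip a message when the receiver's information is already nearly correct. This lowers the number of messages per round, but it may also change the number of rounds. The question of this paper is whether an agent that stays silent more often can end up sending far more in total.

We study this question for decentralized fictitious play with voluntary communication (DFP-V), introduced by Aydın and Eksin [1] and extended in [2]. As in fictitious play (FP) [3], [4], agents best respond to estimates of each other's empirical frequencies, here with inertia and a fading memory constant $\rho$ [5], [6]. An agent consults two quantities before transmitting. Its *novelty* is the distance between its action and its frequency, and has threshold $\eta_1$. Its *discrepancy* is the error in the receiver's estimate, and has threshold $\eta_2$. The tests are combined in two ways in [1]. Under condition (8) there, either test suffices for an attempt. Under Step 7 of the algorithm, both are required. A conjunction is also used in [2].

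The convergence results in [1], [2] are qualitative. Their proofs wait for all agents to freeze for order $1/\rho$ rounds, an event whose probability is exponentially small in $1/\rho$. The experiments in [1] show no loss of speed from the thresholds. Related theory also suggests that there should be none in potential games. Swenson, Murray and Kar show that continuous-time best-response dynamics reach a pure Nash equilibrium (NE) from almost every initial condition in regular potential games [7], and that almost all potential games are regular [8].

We show that the answer depends on how the tests are combined. If the discrepancy test alone decides near a mixed equilibrium, the messages can lock into a stable cycle around it. We prove this in two identical-interest games, for all sufficiently small $\eta_2$ and small $\rho$ (Theorem 1). The cycle survives inertia and packet loss for a number of messages that is exponential in $1/\rho$, and both agents earn zero in every round. We then bound the convergence time in all regular potential games, from all initial states, for small $\rho$ and $\eta_2$ and with either test sufficing for an attempt (Theorem 2). The bound is $(C/\rho)e^{C\eta_2/\rho}$, and its exponent is attained up to a constant factor (Corollary 1). The exponential factor disappears if $\eta_1$ is small as well and $\rho$ is below both thresholds.

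Cycles of FP are known in coordination games without a potential [9], and in channel selection games, where the frequencies converge while the actions miscoordinate [10]. The known exponential lower bounds for FP in potential games use games of growing size [11], [12]. Limit cycles caused by event-based sampling are known in feedback control [13]. Our games are fixed, and the threshold creates an attracting cycle around an equilibrium that the agents would otherwise leave quickly. To our knowledge, this effect and the dependence of the convergence time on $\eta_2/\rho$ are new. The local part of our upper bound adapts two ideas of [7], which we point out where they are used.

## II. Potential Games over Lossy Networks with Threshold Communication

There are $N$ agents, each with actions $\mathbf e_1,\dots,\mathbf e_K$, the unit vectors of $\mathbb R^K$. We take the state of the environment to be known. The game is a weighted potential game, so best responses are the maximizers of a common multilinear potential $\Phi$. The norm $\|\cdot\|$ is Euclidean.

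**Definition 1 (Regular potential game)** *For a NE $\sigma^*$, let $L_i$ be the span of the differences of actions in the support of $\sigma_i^*$, and let $L=\prod_iL_i$. The game is regular if, at every NE, the pure best responses of each agent are exactly its support, and the Hessian of $\Phi$ restricted to $L$ is nonsingular.*

This is equivalent to regularity in the sense of Harsanyi. Almost all weighted potential games are regular, and a regular game has finitely many equilibria [8].

### A. DFP-V Algorithm

Agent $i$ has an empirical frequency $f_i(t)$, and agent $j$ holds an estimate $f_i^j(t)$ of it. Deliveries are acknowledged without error, so $i$ knows $f_i^j$. We fix $\epsilon\in(0,1)$ and $p\in(0,1]$, and allow arbitrary link probabilities $p_{ij}(t)\in[p,1]$. The variables $U_{ij}(t)$ below are uniform on $[0,1]$. They and the revision decisions are mutually independent.

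**Algorithm 1** DFP-V for agent $i$ in round $t$

1. With probability $1-\epsilon$, *revise*: choose a best response $a_i(t)$ to $f^i_{-i}(t-1)$, breaking ties arbitrarily. Otherwise set $a_i(t)=a_i(t-1)$.
2. Set $f_i(t)=(1-\rho)f_i(t-1)+\rho a_i(t)$.
3. Compute $H_{ii}=\|f_i(t)-a_i(t)\|$ and $H_{ij}=\|f_i(t)-f_i^j(t-1)\|$ for $j\ne i$.
4. Attempt to transmit to $j$ if the transmission rule holds. The attempt succeeds if $U_{ij}(t)\le p_{ij}(t)$.
5. On success, $f_i^j(t)=f_i(t)$. Otherwise $f_i^j(t)=f_i^j(t-1)$.

The transmission rule is one of
$$\text{OR:}\ \ H_{ii}\ge\eta_1\ \text{ or }\ H_{ij}\ge\eta_2,\qquad\qquad \text{AND:}\ \ H_{ii}\ge\eta_1\ \text{ and }\ H_{ij}\ge\eta_2 .$$
The OR rule with $\eta_2=0$ is decentralized FP with perpetual communication. We write $\eta=\eta_2$ throughout. The *convergence time* $\tau$ is the first round from which the action profile remains at one pure NE forever. The total number of attempts is $M$.

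### B. Two Coordination Games

Both examples have two agents with common payoff $\Phi$, and actions indexed modulo $K$:
$$\Gamma_3:\ \Phi(\mathbf e_k,\mathbf e_l)=\begin{cases}1,&k\equiv l\pmod 3,\\0,&\text{otherwise,}\end{cases}\qquad \Gamma_5:\ \Phi(\mathbf e_k,\mathbf e_l)=\begin{cases}4,&k-l\equiv2\pmod5,\\3,&k-l\equiv-2\pmod5,\\0,&\text{otherwise.}\end{cases}$$
In both games the uniform strategy $\bar{\mathbf e}$ forms a mixed NE, and two consecutive actions pay zero.

Both games are regular. To see this, relabel the columns so that the payoff matrix has a constant diagonal $d$ and off-diagonal row and column sums $d'<d$. In a NE with value $V>0$, every action has probability at most $V/d$. If one agent does not use action $k$, the other agent's action $k$ therefore earns at most $d'V/d<V$. Hence the two supports coincide and equal the sets of best responses.

The payoff matrix restricted to the support is strictly diagonally dominant, and so invertible. The only vectors that it maps to constant vectors are then multiples of the equilibrium strategy. No nonzero multiple has zero sum, so the Hessian is nonsingular.

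## III. Slow Convergence Analysis

In this section the game is $\Gamma_K$ with $K\in\{3,5\}$, and we make the following assumption.

**Assumption 1** *The agents use the AND rule with $\eta_1\le0.8$, or the OR rule with $\eta_1\ge0.9$.*

Near $\bar{\mathbf e}$ the novelty is close to $\sqrt{1-1/K}\in(0.8,0.9)$. There, an agent attempts to transmit exactly when $H_{ij}\ge\eta$.

We first study an ideal system in continuous time, with $\dot f_i=a_i-f_i$, no inertia and no losses. We look for trajectories on which the agents send messages alternately. Message $n$ is sent at time $t_n$ and carries the frequency $z_n$. Its sender is playing $\mathbf e_{n-1}$, and its receiver switches from $\mathbf e_{n-2}$ to $\mathbf e_n$. Such a trajectory satisfies
$$e^{t_{n+2}}(z_{n+2}-\mathbf e_{n+1})=e^{t_n}(z_n-\mathbf e_{n-1})+e^{t_{n+1}}(\mathbf e_{n-1}-\mathbf e_{n+1}),\qquad \|z_{n+2}-z_n\|=\eta. \tag{1}$$

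Let $S\mathbf e_k=\mathbf e_{k+1}$ and $s_n=1-e^{-(t_n-t_{n-1})}$. The *position* at message $n$ is $X=(x,y,v)$, where
$$z_n=S^n(\bar{\mathbf e}+\eta x),\qquad z_{n-1}=S^n(\bar{\mathbf e}+\eta y),\qquad s_n=\eta v .$$
Positions lie in a space of dimension $2K-1$. At time $t>t_n$, put $v'=(1-e^{-(t-t_n)})/\eta$. The receiver's frequency is then $z_{n-1}+\eta S^nD(v')$, where
$$D(v')=(1-\eta v')\,v\,(\mathbf e_{-2}-\bar{\mathbf e}-\eta y)+v'(\mathbf e_0-\bar{\mathbf e}-\eta y).$$
Thus (1) is the iteration of the map
$$R_\eta(X)=\big(S^{-1}(y+D(v^+)),\ S^{-1}x,\ v^+\big),\qquad \|D(v^+)\|=1,\quad v^+>0 .$$

We call $X$ *admissible* if $v>0$, $\eta v^+<1/2$, and the following hold.

- (A1) For either agent, $\mathbf e_0$ is the unique maximizer of the payoff against $x$, and $\mathbf e_{-1}$ is the unique maximizer against $y$.
- (A2) $\|D(0)\|<1$.
- (A3) $v^+\|\mathbf e_{-1}-\bar{\mathbf e}-\eta x\|<1$.

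All actions pay the same against $\bar{\mathbf e}$, so (A1) says that the prescribed actions are best responses. Since $D$ is affine, (A2) gives a unique and transversal crossing at $v^+$. By (A3), the sender stays below its threshold until then.

Lemma 1 constructs a periodic solution, and Lemmas 2 and 3 show that it attracts. Lemma 4 compares Algorithm 1 with $R_\eta$.

**Lemma 1 (miscoordination cycle)** *For all sufficiently small $\eta>0$, the map $R_\eta$ has an admissible fixed point $X^*_\eta$. It extends smoothly to $\eta=0$. In $\Gamma_5$, the limit $X_0^*$ is also admissible.*

*Proof:* Let $\lambda=1-s\in(0,1)$, and take $t_n=-n\log\lambda$ and
$$z_n=(1-\lambda)\mathbf e_{n-1}+(1-\lambda^2)\sum_{m\ge1}\lambda^{2m-1}\mathbf e_{n-1-2m}.$$
This solves the first equation of (1), and $z_{n+1}=Sz_n$. Put $\gamma=(1-\lambda^2)/(1-\lambda^{2K})$ and $\kappa=1-2/K$. For $1\le m\le K-1$, the weight of $\mathbf e_{n-1-2m}$ in $z_n$ is
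$$\gamma\lambda^{2m-1}=\tfrac1K\big(1+(K-2m)s\big)+O(s^2). \tag{2}$$
The weight of $\mathbf e_{n-1}$ is $s+\gamma\lambda^{2K-1}=1/K+O(s^2)$.

Let $d_m$ be the coordinate of $z_{n+2}-z_n$ at $\mathbf e_{n+1-2m}$, with $m$ taken modulo $K$. Then
$$\begin{aligned}
d_0/s&=1-(1+\lambda)\gamma\lambda^{2K-3}=\kappa+(2-3/K)s+O(s^2),\\
d_1/s&=\big(1-(1+\lambda)\gamma\big)/\lambda=\kappa-(1-1/K)s+O(s^2),\\
d_m/s&=-(1+\lambda)\gamma\lambda^{2m-3}=-2/K+O(s),\qquad 2\le m\le K-1 .
\end{aligned}\tag{3}$$
The second equation of (1) reads $\eta^2=\sum_md_m^2=2\kappa s^2+O(s^3)$. It defines $s$ as a smooth function of $\eta$, with $s/\eta\to v^*:=(2\kappa)^{-1/2}$. This gives $X^*_\eta$.

For (A1), it suffices to show that $\mathbf e_n$ is the strict best response to $z_n$. In $\Gamma_3$, (2) shows that $\mathbf e_{n-3}=\mathbf e_n$ has the largest weight. In $\Gamma_5$, the vector $5(z_n-\bar{\mathbf e})/s$ tends to $(1,-3,3,-1,0)$ on the actions $n,\dots,n+4$. The payoffs of these actions against this vector are $(5,-3,4,-9,3)$ for agent 1 and $(9,-4,3,-5,-3)$ for agent 2. In both cases the first entry is the largest.

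Conditions (A2) and (A3) both say that $s\|\mathbf e_{n-1}-z_n\|<\eta$. For $K=5$, the squared ratio of the two sides tends to $(4/5)/(6/5)<1$. For $K=3$, we have $\gamma=(1+\lambda^2+\lambda^4)^{-1}$ and
$$(d_0,d_1,d_2)=s\gamma\,(1+\lambda^2-\lambda^3,\ \lambda^3+\lambda-1,\ -\lambda-\lambda^2),\qquad \eta^2=2s^2\gamma(1-\lambda+\lambda^2). \tag{4}$$
Also $s^2\|\mathbf e_{n-1}-z_n\|^2=2s^2\gamma\lambda^2$, which is smaller than $\eta^2$ because $\lambda<1$. ■

**Lemma 2 (stability of the cycle)** *For all sufficiently small $\eta>0$, the eigenvalues of the Jacobian of $R_\eta$ at $X_\eta^*$ are*
$$\mu_j=e^{\mathrm i\pi j/K}\big(1-\beta_js+O(s^2)\big),\qquad \beta_j=1-\frac{2\cos(\pi j/K)}{K-2},\qquad j=1,\dots,2K-1. \tag{5}$$
*They all have modulus less than one.*

*Proof:* Linearize (1) at the periodic solution, and put $g_n=\delta z_n-\delta t_n(\mathbf e_{n-1}-z_n)$. This gives
$$g_{n+2}=\lambda^2g_n+\lambda\,\delta t_{n+1}(\mathbf e_{n-1}-\mathbf e_{n+1}),\qquad \langle\delta z_{n+2}-\delta z_n,\ z_{n+2}-z_n\rangle=0. \tag{6}$$
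Let $\mu\in\mathbb C\setminus\{0\}$ and $\xi=\lambda/\mu$, with $|\xi|\neq1$. The first equation is solved by
$$\delta t_n=\mu^n,\qquad g_n=\frac{\mu^n}{1-\xi^{2K}}\sum_{m=0}^{K-1}\xi^{2m+1}(\mathbf e_{n-3-2m}-\mathbf e_{n-1-2m}).$$

Put $h=\eta^2/2$. Since $\|z_{n+2}\|=\|z_n\|$, the inner products of $z_{n+2}$ and $z_n$ with $z_{n+2}-z_n$ are $h$ and $-h$. The second equation of (6), extended bilinearly, becomes
$$q(\mu)=\frac{1-\lambda^2}{1-\xi^{2K}}\sum_{m=0}^{K-1}\xi^{2m+1}(d_{m+2}-d_{m+1}),$$
where $q(\mu)=(d_0-h)\mu^2+\lambda(d_1-d_0)\mu-(d_1+h)$. After summation by parts, this is $\chi(\mu)=0$ with
$$\chi(\mu)=q(\mu)\sum_{m=0}^{K-1}\lambda^{2m}\mu^{2K-2-2m}+(1-\lambda^2)\sum_{m=0}^{K-2}(d_1-d_{m+2})\lambda^{2m+1}\mu^{2K-3-2m}. \tag{7}$$
The corresponding perturbation of the position satisfies $\delta X_n=\mu^n\delta X_0$. It is nonzero when $\mu\ne1$, because $\delta s_n=\lambda(\delta t_n-\delta t_{n-1})$. So every root with $\mu\ne0,1$ and $|\mu|\ne\lambda$ is an eigenvalue.

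By (3) and $h=\kappa s^2+O(s^3)$, we have $\chi(\mu)/s=\kappa(\mu^{2K}-1)+s\chi_1(\mu)+O(s^2)$, where
$$\chi_1(\mu)=\frac{(K-1)\mu^2-(3K-4)\mu+1}{K}\sum_{m=0}^{K-1}\mu^{2K-2-2m}-2\kappa(\mu^2-1)\sum_{m=0}^{K-1}m\mu^{2K-2-2m}+2\sum_{m=0}^{K-3}\mu^{2K-3-2m}.$$
If $\mu^{2K}=1$ and $\mu^2\neq1$, the three terms equal $0$, $2(K-2)$ and $-2(\mu+\mu^{-1})$. If $\mu=-1$, their sum is $2K$. Thus $\chi_1(e^{\mathrm i\pi j/K})=2K\kappa\beta_j$ for $1\le j\le 2K-1$, and the simple roots near these points have the form (5).

Since $K$ is odd, $\beta_j\ne1$, so $|\mu_j|\ne\lambda$ for small $s$. We have found $2K-1$ distinct eigenvalues, which is all of them.

For $K=5$, every $\beta_j$ is at least $1/3$. For $K=3$, we have $\beta_2=\beta_4=2$ and $\beta_3=3$, but $\beta_1=\beta_5=0$. This conjugate pair needs further terms. Substituting (4) into (7) gives
$$\frac{\chi(\mu)}{s\gamma\lambda}=(2-\lambda)\mu^6+b\,(\mu^5+\lambda^2\mu)+b'(\mu^4+\lambda^2\mu^2)+(\lambda^5-2\lambda^4+2\lambda-1)\mu^3-\lambda^4(2\lambda-1),$$
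with $b=2\lambda^3-\lambda^2+\lambda-2$ and $b'=1-2\lambda+2\lambda^2-\lambda^3$. The right side is $\mu^6-1+sP_1+s^2P_2+s^3P_3+O(s^4)$, where
$$\begin{aligned}
P_1&=\mu^6-5\mu^5+\mu^4+\mu^3+\mu^2-5\mu+6,\\
P_2&=5\mu^5-\mu^4-2\mu^3-3\mu^2+15\mu-14,\\
P_3&=-2\mu^5+\mu^4-2\mu^3+4\mu^2-17\mu+16 .
\end{aligned}$$
At $\omega=e^{\mathrm i\pi/3}$, we have $P_1=0$, $\omega P_1'=-15+9\sqrt3\,\mathrm i$, $P_2=4\sqrt3\,\mathrm i$ and $\operatorname{Re}P_3=6$. Write $\mu_1=\omega\exp(w_2s^2+w_3s^3+O(s^4))$. Matching powers of $s$ gives
$$6w_2=-4\sqrt3\,\mathrm i,\qquad 6w_3=-w_2(-15+9\sqrt3\,\mathrm i)-P_3(\omega).$$
Hence $\operatorname{Re}w_2=0$ and $\operatorname{Re}w_3=-4$, so $|\mu_1|=|\mu_5|=1-4s^3+O(s^4)<1$. ■

The cycle in $\Gamma_3$ attracts only weakly. In $\Gamma_5$ the attraction is strong enough to give constants that are uniform in $\eta$.

**Lemma 3 (contraction)** *For all sufficiently small $\eta>0$, there are a norm $|\cdot|$, a compact neighborhood $\mathcal X$ of $X^*_\eta$ consisting of admissible positions, and $r,\alpha\in(0,1)$ with the following properties.*

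1. *The map $R_\eta^{2K}$ is a $(1-\alpha)$-contraction on the ball of radius $r$ about $X_\eta^*$.*
2. *Any sequence that starts in this ball and follows $R_\eta$ for at most $2K$ steps, with total additive error at most $r$, stays in $\mathcal X$.*

*In $\Gamma_5$, we can take $\alpha=c\eta$, with $c$, the norm, $\mathcal X$ and $r$ independent of $\eta$, and with $\mathcal X$ admissible also at $\eta=0$.*

*Proof:* For fixed $\eta$, the first property follows from Lemma 2 in an adapted norm. The second follows by decreasing $r$, since $R_\eta$ is Lipschitz near its fixed point. We always take $\mathcal X$ within Euclidean distance one of $X^*_\eta$.

For $\Gamma_5$, the map is smooth in $(\eta,X)$ near $(0,X^*_0)$. At $\eta=0$, the equation for $v^+$ is
$$(1-1/K)\big(v^2+(v^+)^2\big)-2vv^+/K=1 .$$
It is symmetric in $v$ and $v^+$, so near $v^*$ the values of $v$ alternate between two numbers. During $2K$ messages, each agent then makes the $K$ displacements $v_1(\mathbf e_{k-2}-\bar{\mathbf e})+v_2(\mathbf e_k-\bar{\mathbf e})$, with fixed $v_1,v_2$ and with $k$ running over all residues. These sum to zero. Hence $R_0^{2K}$ is the identity near $X_0^*$, and
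$$R_\eta^{2K}=\mathrm{Id}+\eta F(\eta,\cdot)$$
for a smooth $F$.

By (5), the eigenvalues of $J=\partial_XF(0,X_0^*)$ are $\lim_{\eta\to0}(\mu_j^{2K}-1)/\eta=-2K\beta_jv^*<0$. Choose an inner product in which $\langle JY,Y\rangle\le-3c|Y|^2$. By continuity, $|I+\eta\,\partial_XF(\eta,X)|\le1-c\eta$ for small $\eta$ and all $X$ in a fixed neighborhood of $X_0^*$. Lemma 1 gives admissibility on a fixed neighborhood. ■

We now return to Algorithm 1. We say that it is *at position $X$ with offset $\zeta$* at message $n$ if the following hold:

- the sender plays $\mathbf e_{n-1}$ and the receiver plays $\mathbf e_{n-2}$;
- the estimates of the sender and of the receiver are $z_n$ and $z_{n-1}$;
- their frequencies are within $\eta\zeta$ of $z_n$ and of $z_{n-1}+s_n(\mathbf e_{n-2}-z_{n-1})$, respectively.

Let $A$ be the number of subsequent rounds before the receiver first revises. Let $B$ be the number of its attempts that fail before one succeeds, and put $W=1+A+B$.

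**Lemma 4 (one message)** *Suppose Assumption 1 holds and $\eta$ is sufficiently small. There are $c,C>0$, independent of $\eta$ in $\Gamma_5$, with the following property. Let the algorithm be at $X\in\mathcal X$ with offset $\zeta$, and suppose $\zeta+\rho W/\eta\le c$. Then the next delivered message comes from the receiver, all payoffs until then are zero, and the new position satisfies*
$$|X'-R_\eta(X)|\le C(\zeta+\rho W/\eta).$$
*The new sender has no offset, and the new receiver's offset is at most that of the old sender.*

*Proof:* Until the next delivery, the estimates do not change. By (A1), the sender keeps $\mathbf e_{n-1}$, and the receiver switches to $\mathbf e_n$ after $A$ rounds. The actions are always consecutive, so the payoff is zero.

After $k$ rounds, put $v_k=(1-(1-\rho)^k)/\eta$. In the range that concerns us, $v_{k+1}-v_k$ lies between $\rho/(3\eta)$ and $\rho/\eta$. The receiver's displacement from $z_{n-1}$, rotated and divided by $\eta$, is within $E:=\zeta+\sqrt2\rho A/\eta$ of $D(v_k)$.

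The function $\|D(\cdot)\|$ is convex. By (A2) and compactness, there is $c'>0$ such that
$$\|D(v')\|\le1-c'(v^+-v')\ \text{ for }0\le v'\le v^+,\qquad \|D(v')\|\ge1+c'(v'-v^+)\ \text{ for }v'\ge v^+ .$$
So the receiver makes no attempt while $v_k<v^+-E/c'$, and attempts in every round once $v_k\ge v^++E/c'$. Its message is therefore delivered when $|v_k-v^+|\le C(\zeta+\rho W/\eta)$.

If this error is small enough, the receiver has revised by then, and (A3) shows that the sender has made no attempt. All frequencies stay within $O(\eta)$ of $\bar{\mathbf e}$, so the discrepancy test was indeed the deciding one. The bound on $X'$ follows. The delivered value is exact, and the old sender's offset has been multiplied by $(1-\rho)^k$. ■

We can now state the first main result.

**Theorem 1** *Suppose Assumption 1 holds, and let the game be $\Gamma_3$ or $\Gamma_5$. For every sufficiently small $\eta>0$, there are $c,\rho_0>0$, initial actions, and a nonempty open set of initial frequencies and estimates with the following property. For all $\rho\le\rho_0$, with probability at least $1-e^{-c\eta/\rho}$, at least $e^{c\eta/\rho}$ messages are delivered before either agent receives a nonzero payoff. On this event, $\tau\ge e^{c\eta/\rho}$ and $M\ge e^{c\eta/\rho}$.*

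*In $\Gamma_5$, the constant $c$ depends only on $\epsilon$ and $p$, and we can take $\rho_0=c\eta^2$.*

*Proof:* Start the algorithm as if message $0$ had just been delivered. Take the position within $r/4$ of $X^*_\eta$ and the offset below a small constant $\zeta_0$. This allows an open set of frequencies and estimates. By Lemma 4, the offset vanishes after two messages.

Let $W_n$ be the value of $W$ after message $n$. Set $W_n=0$ after the first index at which Lemma 4 does not apply. Given the past, $\mathbb P(A\ge k)=\epsilon^k$ and $\mathbb P(B\ge k)\le(1-p)^k$. By the Cauchy–Schwarz inequality, there is $\theta=\theta(\epsilon,p)>0$ with $\mathbb E[e^{\theta W_n}\mid\text{past}]\le2$. Jensen's inequality then gives
$$\mathbb E[e^{\theta wW_n}\mid\text{past}]\le2^w,\qquad 0\le w\le1. \tag{8}$$

Group the messages into laps of length $2K$. Let $\bar W_l$ be the sum of the $W_n$ in lap $l$, and let $\Delta_l$ be the distance from $X_\eta^*$ at its start. While Lemmas 3 and 4 apply,
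$$\Delta_{l+1}\le(1-\alpha)\Delta_l+C(\rho/\eta)\bar W_l+C\zeta_0\mathbf 1_{\{l=0\}} .$$
Take $C$ large, choose $\zeta_0$ with $C\zeta_0\le r/4$, and put $Z_l=\sum_{k\le l}(1-\alpha)^{l-k}\bar W_k$. By induction over the messages, the lemmas apply throughout the first $m$ laps if $C(\rho/\eta)Z_l\le r/2$ for all $l<m$.

By (8), $\mathbb E e^{\theta Z_l}\le2^{2K/\alpha}$. With $c_1=\theta r/(8C)$, Markov's inequality gives
$$\mathbb P\big(C(\rho/\eta)Z_l>r/2\big)\le2^{2K/\alpha}e^{-4c_1\eta/\rho}\le e^{-3c_1\eta/\rho}\qquad\text{if }\ \rho\le c_1\alpha\eta/(2K).$$
A union bound over $m=\lceil e^{c_1\eta/\rho}\rceil$ laps proves the claim about messages. The bound on $\tau$ follows because these messages are delivered in distinct rounds and every pure NE has a positive payoff. In $\Gamma_5$, the constant $c_1$ is independent of $\eta$, and $\alpha$ is proportional to $\eta$. ■

The trajectory estimate uses the payoffs only through the strict inequalities (A1). For fixed $\eta$, the same long cycle therefore occurs in all games sufficiently close to $\Gamma_3$ or $\Gamma_5$.

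## IV. Convergence Time Analysis

We now consider any regular potential game, with any number of agents, under the OR rule. Put $\eta_*=\min(\eta_1,\eta_2)$. For a small constant $\eta_0$, we treat two cases together.

- **(a)** $0<\rho\le\eta_0$ and $0\le\eta_2\le\eta_0$, with $\eta_1$ arbitrary.
- **(b)** $0<\rho\le\eta_*$ and $\eta_1,\eta_2\le\eta_0$.

We choose an outer radius $r$, then an inner radius $r_1$, and then $\eta_0$. Each is small in terms of the game, $\epsilon$, $p$ and the earlier choices. In particular, the $2r$-balls about distinct equilibria are disjoint. Constants inside $O(\cdot)$ depend only on the game. Constants $c,C>0$ may also depend on $\epsilon$, $p$ and the radii.

Call a round *perfect* if every agent revises and $U_{ij}(t)\le p$ on every link. Rounds are perfect independently, with probability $q_0=(1-\epsilon)^Np^{N(N-1)}$. After a perfect round, every estimate has error at most $\eta$.

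Let $G(t)=t-t'+1$, where $t'\le t$ is the last time at which rounds $t'-1$ and $t'$ were both perfect. Then:

> **(E)** Each $a_i(t)$ is a best response to estimates within $\eta+\sqrt2\rho G(t)$ of the frequencies $f_j(t-1)$. The term $\eta$ is absent for an agent $j$ that has attempted in every round since $t'-1$.

Define the total regret
$$\mathrm{Reg}(f)=\sum_i\big[\max_{a_i}\Phi(a_i,f_{-i})-\Phi(f)\big].$$
Multilinearity and (E) give
$$\Phi(f(t))-\Phi(f(t-1))\ge\rho\big[\mathrm{Reg}(f(t-1))-O(\eta)-O(\rho G(t))\big]. \tag{9}$$
Let $m(r')>0$ be the minimum of $\mathrm{Reg}$ outside the open $r'$-balls about the equilibria.

Lemma 5 controls $G$. Lemma 6 brings the frequencies near an equilibrium, and Lemma 7 moves them past it if it is not pure.

**Lemma 5 (typical runs)** *There is $C_0=C_0(q_0)$ such that, after any stopping time $t_0$, the following event has conditional probability at least $q_0^2/2$: rounds $t_0+1$ and $t_0+2$ are perfect, and*
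$$\sum_{k=1}^nG(t_0+1+k)\le C_0n\qquad\text{for all }n\ge1 .$$

*Proof:* After the first perfect pair, the gaps between successive values of $t'$ are independent and identically distributed, with geometric tails. By the strong law of large numbers, the averages of $G$ are almost surely bounded. Their law depends only on $q_0$, so a large $C_0$ bounds them all with probability at least $1/2$. ■

We call this event a *typical run*. We use a run only until a stopping time, after which the random variables are fresh. The probabilities of successive stages therefore multiply. The first round of a run is not covered by the bound on $G$, but it moves $f$ by only $O(\rho)$.

**Lemma 6 (approach and absorption)** *From any state, with probability at least $c$, the frequencies come within $r_1$ of an equilibrium in at most $C/\rho$ rounds, and $\Phi$ at that time is at least its initial value minus $O(\rho)$. If that equilibrium is pure, then two perfect rounds make it the action profile forever.*

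*Proof:* In a typical run, (9) shows that $\Phi$ increases by at least $\rho\,m(r_1)/2$ per round on average, from the second round until an $r_1$-ball is entered. Since $\Phi$ is bounded, this takes at most $C/\rho$ rounds.

A pure equilibrium is strict. Near it, the first perfect round makes all estimates accurate, and the second makes all agents choose their equilibrium actions. The frequencies then move straight toward the equilibrium, so all later estimates give the same best responses. ■

**Lemma 7 (escape from a mixed equilibrium)** *Suppose $f$ is within $r_1$ of an equilibrium $\sigma^*$ that is not pure. With probability at least $q$, the potential reaches $\Phi(\sigma^*)+c_r$ within $T$ rounds. Here $c_r>0$ depends only on the game and $r$, and*
$$(q,T)=\big(ce^{-C\eta/\rho},\ C/\rho\big)\ \text{ in case (a)},\qquad (q,T)=\big(c,\ C\rho^{-1}\log(1/\eta_*)\big)\ \text{ in case (b)}.$$

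*Proof:* We show that $f$ leaves the $r$-ball about $\sigma^*$, and then estimate the potential at the exit. Steps 1–4 concern the time before the exit. Put $\delta=\eta+\rho$ in case (a), and $\delta=\rho$ in case (b).

*Step 1: preparation.* Start a typical run. After its first two rounds, all estimates are within $O(r)$ of $\sigma^*$. By regularity, all actions then lie in the supports of $\sigma^*$. Write $f=\sigma^*+x+w$, with $x\in L$ and $w\perp L$. From now on $w(t)=(1-\rho)w(t-1)$, and $\|w\|=O(r_1)$.

In case (b), continue the run for $\lceil\rho^{-1}\log(2/\eta_*)\rceil$ further rounds. Let $I$ be the set of agents that mix at $\sigma^*$. Agents in $I$ have novelty at least $\eta_1$, so they attempt in every round. Agents outside $I$ play a constant action, and now have novelty below $\eta_*$. After one more delivery on a link from such an agent, its discrepancy stays below $\eta_*$ and the link is silent.

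Thus the estimates $b=(f^i_j)_{i\in I,\,j\notin I}$ change fewer than $N^2$ more times. They stay within $O(r_1)$ of their equilibrium values. Whenever they change, we restart from Step 2. This affects only the constants in $q$ and $T$, so we may treat $b$ as fixed.

*Step 2: local coordinates.* Let $g_i$ be the projection of $\nabla_i\Phi(f)$ onto $L_i$. In case (b), evaluate it with $f_j$ replaced by $f_j^i$ for $j\notin I$. At the equilibrium, $g=0$, and the derivative of $g$ in $x$ is the Hessian $\Lambda$ on $L$. This operator is symmetric and invertible, and has zero diagonal blocks.

By the implicit function theorem, $g$ vanishes at a point $\bar x(w,b)=O(r_1)$ that depends smoothly on its arguments. The argument $b$ is absent in case (a). This plays the role of the projection in [7]. With $y=x-\bar x(w,b)$, we have
$$g=\Lambda y+O(r\|y\|),\qquad y(t)-y(t-1)=\rho\,(a(t)-\sigma^*)+O(\rho r). \tag{10}$$

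Since $\sigma_i^*$ is in the relative interior of its face, there is $c_2>0$ such that
$$\sum_i\max_{a_i\in\operatorname{supp}\sigma_i^*}\langle a_i-\sigma^*_i,(\Lambda v)_i\rangle\ge2c_2\|v\|\qquad\text{for all }v\in L. \tag{11}$$
Put $Q(v)=\frac12\langle v,\Lambda v\rangle$. In a new typical run, (E) says that $a_i(t)$ maximizes $\langle a_i,g_i(t-1)\rangle$ over the support up to an error $O(\delta G(t))$. For small $r$, (10) and (11) give
$$Q(y(t))-Q(y(t-1))\ge\rho\big[c_2\|y(t-1)\|-O(\delta G(t))\big]. \tag{12}$$
This is a perturbed form of the potential production inequality of [7].

*Step 3: free motion.* For a constant $R\ge1$, let $\varphi$ satisfy $\varphi'(u)=1/(R\delta+\sqrt{|u|})$. Suppose $\|y\|\ge R\delta$. Then $\varphi'$ is at least a constant multiple of $1/\|y\|$ on the interval $[Q(y),Q(y)+\rho c_2\|y\|]$. Also, $\varphi$ is increasing and $1/(R\delta)$-Lipschitz. Hence (12) yields
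$$\varphi(Q(y(t)))-\varphi(Q(y(t-1)))\ge\rho\big[c_3-O(G(t)/R)\big],$$
where $c_3>0$ does not depend on $R$.

Fix $R$ so large that, in a typical run, the right side averages at least $c_3\rho/2$. The oscillation of $\varphi$ on the relevant range is bounded uniformly in $\delta$. So within $C/\rho$ rounds, either $f$ exits or $\|y\|<R\delta$. Until then, $Q(y)$ stays at or above its value after the first round of the run.

*Step 4: a forced push.* Suppose $\|y\|<R\delta$ is reached. We now require $U_{ij}(t)\le p$ on all links, and prescribe which agents revise. Each such round has probability at least a constant, and leaves errors $O(\delta)$ in the estimates that enter $g$.

Let all agents hold the current profile $a$ for $\ell/\rho$ rounds, where $\ell$ is the smallest multiple of $\rho$ with $\ell\ge(\|y\|+\delta)/r$. By (10), afterwards
$$y=\ell\,\big(a-\sigma^*+O(r)\big), \tag{13}$$
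and $g$ evaluated at the estimates is $\ell(\Lambda(a-\sigma^*)+O(r))$. There are finitely many profiles $a$. For small $r$, a revising agent $i$ therefore chooses an exact maximizer of $\langle a_i',(\Lambda(a-\sigma^*))_i\rangle$ over its support.

If some agent is not already at such a maximizer, let that agent alone revise. This strictly increases $Q(a-\sigma^*)$, because $\Lambda$ has zero diagonal blocks. Repeat the hold and the revision. After at most $K^N$ repetitions, every agent is at a maximizer, and (11) gives
$$Q(a-\sigma^*)\ge c_2\|a-\sigma^*\|>0 .$$

Hold this last profile once more, with $\ell$ a sufficiently large constant multiple of $\delta$. By (13), $Q(y)\ge c\ell^2$. We choose the multiple so that $Q(y)$ exceeds $\max_{\|v\|\le R\delta}Q(v)$ even after one more arbitrary round.

Each repetition multiplies $\|y\|+\delta$ by at most a constant. The whole push therefore lasts at most $C\delta/\rho$ rounds, has probability at least $e^{-C\delta/\rho}$, and keeps $f$ within $O(r_1)$ of $\sigma^*$. Now start another typical run. By Step 3, it cannot return to $\|y\|<R\delta$, so $f$ exits within $C/\rho$ rounds. This gives the stated $q$ and $T$.

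*Step 5: the potential at the exit.* Choose $r_2=O(r_1)$, with $r_2\ge r_1$, so that all forced rounds take place in the $r_2$-ball. Let $t_1$ be the last time before the exit at which $f$ is in that ball. Then $\Phi(f(t_1))\ge\Phi(\sigma^*)-O(r_1)$.

The later rounds belong to a bounded number of typical runs. In these rounds $\mathrm{Reg}\ge m(r_1)$, which dominates the term $O(\eta)$ in (9). At least $c_4r/\rho$ of them are spent at distance between $r/2$ and $r$ from $\sigma^*$, where $c_4>0$ depends only on the game. Summing (9), the potential at the exit is at least
$$\Phi(\sigma^*)-O(r_1)+\tfrac12c_4r\,m(r/2)-C\rho-C\rho^2T .$$
In both cases $\rho^2T\le C\eta_0\log(1/\eta_0)$. Choosing $r_1$ and then $\eta_0$ small proves the lemma, with $c_r=c_4r\,m(r/2)/4$. ■

Finally, we state the second main result.

**Theorem 2** *For every regular potential game, $\epsilon\in(0,1)$ and $p\in(0,1]$, there are $C,\eta_0>0$ such that the following hold under the OR rule, from every initial state.*

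*(a) If $0<\rho\le\eta_0$ and $0\le\eta_2\le\eta_0$, then for every $\eta_1$,*
$$\mathbb E\,\tau\le\frac C\rho\,e^{C\eta_2/\rho}.$$

*(b) If $0<\rho\le\eta_1,\eta_2\le\eta_0$, then*
$$\mathbb E\,\tau+\mathbb E\,M\le\frac C\rho\log\frac1{\min(\eta_1,\eta_2)} .$$

*Proof:* Apply Lemmas 6 and 7 alternately. After an escape from $\sigma^*$, the next equilibrium approached has potential at least
$$\Phi(\sigma^*)+c_r-O(r_1+\rho)>\Phi(\sigma^*).$$
There are finitely many equilibria, so a pure one is reached after a bounded number of stages.

Thus, from any state, the absorption of Lemma 6 occurs within $T$ rounds with probability at least $q$, where $(q,T)$ has the form given in Lemma 7 with new constants. The expected absorption time is at most $T/q$, and it bounds $\mathbb E\,\tau$.

In case (b), each round contains at most $N(N-1)$ attempts. Once $\lceil\rho^{-1}\log(2/\eta_*)\rceil$ rounds have passed after absorption, every novelty is below $\eta_*$. Each link then carries at most one more delivery, at an expected cost of at most $1/p$ attempts. ■

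With $\eta_2=0$, part (a) shows that perpetual communication converges in expected time $O(1/\rho)$. The same order holds whenever $\eta_2=O(\rho)$. Together, the two theorems determine the order of the worst-case exponent.

**Corollary 1** *Consider $\Gamma_5$ under the OR rule, with $\eta_2>0$ sufficiently small and $\rho\le c\eta_2^2$. If $\eta_1\ge0.9$, then*
$$c\,\frac{\eta_2}{\rho}\le\log\ \sup_{\text{initial states}}\mathbb E\,\tau\le C\,\frac{\eta_2}{\rho},$$
*and $\mathbb E\,M\ge e^{c\eta_2/\rho}$ from some initial states. If instead $\eta_1=\eta_2$, then $\mathbb E\,M\le C\rho^{-1}\log(1/\eta_2)$ from every initial state. The constants depend only on $\epsilon$ and $p$.*

*Proof:* The game is regular by Section II-B. The lower bounds follow from Theorem 1, and the upper bounds from Theorem 2. The factor $1/\rho$ is absorbed into the exponent because $\eta_2/\rho\ge\rho^{-1/2}$. ■

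## V. Conclusion

We studied how the thresholds of DFP-V affect the time and the number of messages needed to reach a pure NE. When the discrepancy test alone decides near a mixed equilibrium, arbitrarily small thresholds can sustain miscoordination for a number of messages exponential in $1/\rho$, already in the three-action pure coordination game. Under the OR rule with small $\rho$ and $\eta_2$, the expected convergence time in regular potential games is at most $(C/\rho)e^{C\eta_2/\rho}$, and the order of this exponent is attained. A small novelty threshold keeps mixing agents transmitting and removes the exponential factor. These results agree with the experiments in [1], which use $\eta_2=0.02$ and $\rho=0.3$, far from the regime of Theorem 1.

Our lower bounds concern initial states near the mixed equilibrium, and the neighborhood of games to which they extend depends on $\eta_2$. We leave open whether a single open set of potential games exhibits such cycles for all small thresholds.
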